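\documentclass[aps,pra,notitlepage,nofootinbib,onecolumn,11pt,tightenlines]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\n}{\mathcal{N}}
\newcommand{\m}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Pin}{\mathcal{P}}
\newcommand{\rp}{\mathcal{R}^{\pi}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kr}{K^{\mathrm{reg}}}
\newcommand{\Dr}{D^{\mathrm{reg}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\op}[1]{|#1\rangle\langle#1|}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

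\begin{document}
\title{Correlated side channels lower the conditional athermality capacity\\ by at most a logarithm, and this is optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Badhani and Das bounded the conditional athermality capacity of a bipartite quantum channel by $\Kr/2$, where $\Kr$ is its regularized relative entropy to a thermalizing channel paired with the best i.i.d.\ side channel. We prove that this converse is nearly achievable. In finite dimensions and at any nonzero temperature, the capacity is at least $\frac12[\Kr-\log(1+\Kr)-5]$. We construct one-way LOCC channels with arbitrarily large $\Kr$ for which this lower bound is exact up to an additive constant. For trivial output Hamiltonians and systems of dimension at most $d$, we then quantify how far the asymptotic equipartition property of the conditional channel min-entropy can fail. The smoothed min-entropy rate can exceed the von Neumann conditional channel entropy by $\log\log d+O(1)$, and by no more. For a partial swap gate it falls short of that entropy by at least $\frac12\log d-5$. Finally, among channels whose conditional entropy is within $k$ bits of maximal, where $8\le k\le\log d$, the largest capacity has order $\sqrt{k\log d}$.
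\end{abstract}
\maketitle

\section{Introduction}
\subsection{Motivation and Background}
In the resource theory of conditional athermality of Badhani and Das~\cite{BD26}, a bipartite channel $\n_{A'B'\to AB}$ is compared with free channels $\T^\beta_{A'\to A}\otimes\Q_{B'\to B}$. Here $\T^\beta$ prepares a thermal state and $\Q$ is an arbitrary side channel. The resource content of $\n$ is the number of qubit identity gates that can be distilled from it, or that are needed to form it.

For trivial output Hamiltonians, Ref.~\cite{BD26} evaluates both asymptotic rates for two classes: tele-covariant channels, and channels that do not signal from $A'$ to $B$. In each case the rates equal $\frac12(\log|A|-S[A|B]_\n)$, where $S[A|B]_\n$ is the von Neumann conditional channel entropy~\cite{DGP24}. Equivalently, the smoothed conditional min-entropy has the asymptotic equipartition property (AEP) with limit $S[A|B]_\n$. For arbitrary channels, Ref.~\cite{BD26} proves a converse by restricting the side channel on $n$ uses to the form $\Q^{\otimes n}$, although the task allows it to correlate all the uses.

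This leaves two questions about how far those results can be pushed.
\begin{itemize}
\item \textit{How much can be lost by restricting the side channel to be i.i.d.?}
\item \textit{Outside the two solved classes, how much does $S[A|B]_\n$ still say about the capacity?}
\end{itemize}
We answer the first up to an additive constant. For the second we give bounds in both directions, one sharp up to an additive constant and the other up to a constant factor.

\subsection{Main Results}
Write $\F_\Q:=\T^\beta\otimes\Q$ and define, with infima over $\Q\in\Ch(B',B)$,
\begin{equation}\label{eq:K}
K:=\inf_\Q D[\n\|\F_\Q],\qquad \Kr:=\inf_\Q\Dr[\n\|\F_\Q],\qquad K_\infty:=\inf_\Q D_\infty[\n\|\F_\Q].
\end{equation}
Let $C$ denote twice the distillation capacity. By a theorem of Gao, Ji and Liu~\cite{GJL26}, it is also twice the formation capacity. The converse of \cite[Corollary~1]{BD26} reads $C\le\Kr$, and the AEP for the two solved classes reads $C=K$. Table~\ref{tab:main} collects our results. All systems are finite dimensional and the thermal state has full rank.

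\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|l|l|}
\hline
 & \textbf{Every bipartite channel} & \textbf{Matching family}\\ \hline
Capacity from below & $C\ge\Kr-\log(1+\Kr)-5$ & $C\le K-\log(1+\Kr)+8$\\
 & Theorem~\ref{th:log} & one-way LOCC, Theorem~\ref{th:locc}\\ \hline
Capacity from above & $C\le45\sqrt{(K+3)(K_\infty+2)}$ & $C\ge\sqrt{(K-4)_+K_\infty}-1$\\
 & Theorem~\ref{th:sqrt} & thermalized partial swap, Theorem~\ref{th:swap}\\ \hline
\end{tabular}
\caption{Universal bounds on $C$ and channels that show their optimality. One always has $K\le\Kr\le K_\infty$. The matching families have trivial Hamiltonians.}\label{tab:main}
\end{table}

Our principal result is the dimension-free estimate
\begin{equation}\label{eq:intro}
\Kr-\log(1+\Kr)-5\le C\le\Kr .
\end{equation}
The logarithm cannot be removed, and its coefficient cannot be lowered. In our example, one random phase shared by the uses of the side channel already causes the full loss.

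For trivial Hamiltonians and dimensions at most $d$, the AEP fails in both directions. The largest value of $K-C$ is $\log\log d+O(1)$ (Corollary~\ref{cor:loglog}), whereas $C-K$ is at least $\frac12\log d-5$ for a unitary gate. The two general achievability bounds of \cite[Propositions~4 and~5]{BD26} never exceed $K/2$, so they can miss the capacity by order $\log d$. The lower bound in Eq.~\eqref{eq:intro} misses it by at most $\frac12\log\log d+O(1)$.

\subsection{Related works}
Gao, Ji and Liu~\cite{GJL26} proved a generalized Stein lemma for channels. It gives reversibility and the many-copy formula $C=\lim_n\frac1nK(\n^{\otimes n})$. Our results compare that limit with quantities that involve only a single-use side channel.

For composite tests between quantum states, it is known that the Stein exponent can be strictly smaller than the worst pairwise relative entropy~\cite{BBH21,MSW22}. A closely related fact is the nonadditivity of the relative entropy of recovery~\cite{FF18}. Beigi, Rubboli and Tomamichel~\cite{BRT25} give a single-copy criterion for additivity and single-letter lower bounds for states. Composite channel discrimination is studied in~\cite{BDS23}. Theorems~\ref{th:log} and~\ref{th:locc} determine the worst-case size of this effect for side channels, where the inputs may be entangled across uses.

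The opposite effect, $\Dr>D$ for a pair of channels, was found in~\cite{FFRS20}. Xu and Fang~\cite{XF26} showed that it is generic and bounded the speed of convergence for a fixed pair. Theorems~\ref{th:sqrt} and~\ref{th:swap} bound its size uniformly over channels.

Several of our tools are borrowed. Interpolation on a strip~\cite{Hir52} with rotated states is used for entropy inequalities in~\cite{SBT17,BBH21}. Tensorizing a dual certificate appears in~\cite{KRS09,FFF24}. The step we add is to round a log-likelihood operator to integers, which makes one boundary function periodic, and then to work slightly inside the strip. Our LOCC example uses vector factorizations of sign matrices, as in~\cite{LS09}. The proof of Theorem~\ref{th:sqrt} adapts the idea of the substate theorem~\cite{JRS09}, works with maps between Stinespring environments as in~\cite{GJL26}, and slices spectra in the spirit of~\cite{VMV13}. Feeding a weak gate a partly entangled input, as in Theorem~\ref{th:swap}, comes from the theory of entangling capacities~\cite{DVCLP01,BHLS03}.

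\subsection{Outline}
Section~\ref{sec:prelim} fixes notation and proves two lemmas. Section~\ref{sec:log} presents the achievability bound, and Section~\ref{sec:locc} the channels that saturate it. Section~\ref{sec:sqrt} treats channels whose conditional entropy underestimates their capacity. Section~\ref{sec:disc} lists open problems. The four theorems are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Standard notations and definitions}
We write $\St(A)$ for states, $\Ch(A',A)$ for channels, $\Gamma^\n$ for the Choi operator, $\pi$ for the maximally mixed state, and $\rp(\cdot)=\tr(\cdot)\pi$. The thermal channel is $\T^\beta(\cdot)=\tr(\cdot)\gamma^\beta_A$ with $\gamma^\beta_A>0$. It equals $\rp$ when the Hamiltonian of $A$ is trivial. For $\Q_n\in\Ch(B'^n,B^n)$ we set $\F_{\Q_n}=(\T^\beta)^{\otimes n}\otimes\Q_n$.

Identity maps on reference systems are omitted, and $\n\le\m$ means that $\m-\n$ is completely positive. Logarithms are binary, $a_+=\max\{a,0\}$, and complex powers of a positive semidefinite operator are taken on its support. An inequality in braces, such as $\{H\ge a\}$, denotes a spectral projector. The pinching $\Pin_H$ dephases between the eigenspaces of $H$. If $H$ has $\nu$ distinct eigenvalues, then for positive semidefinite $X$ one has the standard inequalities~\cite{Wat18,Hay02}
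\begin{equation}\label{eq:pinch}
X\le\nu\,\Pin_H(X),\qquad X_{RA}\le|A|^2\,X_R\otimes\pi_A .
\end{equation}

\subsection{Conditional entropies and capacities}
For a state $\rho$ and $\sigma\ge0$, let $D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$, let $D_\infty(\rho\|\sigma)=\log\inf\{\lambda:\rho\le\lambda\sigma\}$, and let
\[
D^\varepsilon_H(\rho\|\sigma)=-\log\min\{\tr\Lambda\sigma:0\le\Lambda\le\one,\ \tr\Lambda\rho\ge1-\varepsilon\}.
\]
Square brackets denote the channel versions, maximized over a common input with a reference system. Further, $\Dr[\n\|\m]=\lim_n\frac1nD[\n^{\otimes n}\|\m^{\otimes n}]$.

The quantities in Eq.~\eqref{eq:K} satisfy $0\le K\le\Kr\le K_\infty<\infty$. For a trivial Hamiltonian they equal $\log|A|$ minus $S[A|B]_\n$, $S^{\rm reg}[A|B]_\n$ and $S_\infty[A|B]_\n$, respectively, and Eq.~\eqref{eq:pinch} gives $K_\infty\le2\log(|A||B|)$.

By \cite[Theorem~1]{BD26}, the distillation and formation capacities are given by
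\begin{align}
2\,{\rm Dist}^{(\infty,0)}&=\lim_{\varepsilon\to0^+}\lim_{n\to\infty}\tfrac1n\inf_{\Q_n}D_H^{\varepsilon}[\n^{\otimes n}\|\F_{\Q_n}]=:C,\label{eq:C}\\
2\,{\rm Cost}^{(\infty,0)}&=\lim_{\varepsilon\to0^+}\lim_{n\to\infty}\tfrac1n\inf_{\Q_n}D_\infty^{\varepsilon}[\n^{\otimes n}\|\F_{\Q_n}],
\end{align}
where $D^\varepsilon_\infty$ is smoothed over channels within purified distance $\varepsilon$.

We use the following result~\cite[Theorems~2 and~3, Lemma~5]{GJL26}. Let $\mathfrak F_n$ be compact convex sets of $n$-use channels, closed under tensor products, with a full-rank replacer channel in $\mathfrak F_1$. For every $\varepsilon\in(0,1)$, the sequences $\frac1n\inf_{\m\in\mathfrak F_n}D^\varepsilon_H[\n^{\otimes n}\|\m]$ and $\frac1n\inf_{\m\in\mathfrak F_n}D[\n^{\otimes n}\|\m]$ converge to the same limit. For every $r$ above that limit, $\n^{\otimes n}$ is exponentially close in diamond norm to a channel dominated by $2^{nr}\m_n$ for some $\m_n\in\mathfrak F_n$.

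The sets $\{\F_{\Q_n}\}$ satisfy these assumptions. Since yield never exceeds cost,
\begin{equation}\label{eq:gjl}
C=2\,{\rm Cost}^{(\infty,0)}=\lim_{n\to\infty}\tfrac1nK(\n^{\otimes n})\le\Kr .
\end{equation}
For a trivial Hamiltonian, the smoothed min-entropy rate is therefore
\begin{equation}
S^{\rm aep}[A|B]_\n:=\lim_{\varepsilon\to0^+}\lim_{n\to\infty}\tfrac1nS^\varepsilon_\infty[A^n|B^n]_{\n^{\otimes n}}=\log|A|-C .
\end{equation}
Our theorems need Ref.~\cite{GJL26} only for the existence of the limits and for the transfer to formation. Our lower bounds on Eq.~\eqref{eq:C} come from explicit tests. Our upper bounds need only the weak converse $(1-\varepsilon)D_H^\varepsilon\le D+1$.

\subsection{Amortization and interpolation}
The first lemma is the easy direction of the equality between regularized and amortized relative entropy~\cite{WBHK20,FFRS20}.

\begin{lemma}\label{lem:amort}
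Let $\n,\m\in\Ch(A'B',AB)$ with $\Gamma^\m>0$, and let $r<\Dr[\n\|\m]$. There are a system $R$ and positive definite $\rho,\sigma\in\St(RA'B')$ such that $\m(\sigma)>0$ and
$D(\n(\rho)\|\m(\sigma))-D(\rho\|\sigma)>r$.
\end{lemma}
\begin{proof}
Choose $n$ and $\psi$ with $D(\n^{\otimes n}(\psi)\|\m^{\otimes n}(\psi))>nr$. Let $d_j$ be the relative entropy when the channels act only on the first $j$ inputs. Each $d_j$ is finite because $\Gamma^\m>0$, and $d_0=0$. Hence $d_{j+1}-d_j>r$ for some $j$. Take $\rho,\sigma$ to be the two states after $j$ uses.

Now mix both with the same small weight of $\pi$. The input divergence does not increase, by joint convexity, and the output divergence is lower semicontinuous. So the strict inequality survives. Finally, $\m\ge c\,\rp$ for some $c>0$, which gives $\m(\sigma)>0$.
\end{proof}

The second lemma is used both for the achievability bound and for its optimality.

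\begin{lemma}[Periodic three-lines bound]\label{lem:strip}
Let $f$ be an entire function with values in a finite-dimensional Hilbert space, bounded on $0\le\operatorname{Re}z\le1$. Suppose that $\|f(iy)\|\le1$ for all real $y$. Suppose also that $h(y)=\|f(1+iy)\|^2$ has period $p_0=4\pi/\ln2$ and mean at most $\lambda$. Then
\begin{equation}
\|f(s+it)\|^2\le\Big(\frac{16\lambda}{1-s^2}\Big)^{s}\qquad(0<s<1,\ t\in\mathbb R).
\end{equation}
\end{lemma}
\begin{proof}
The Poisson kernel of the right edge of the strip is
$\kappa(y)=\sin(\pi s)/[2(\cosh\pi y+\cos\pi s)]$, and it has total mass $s$. The function $\log\|f\|^2$ is subharmonic, bounded above on the strip, and nonpositive on the left edge. Hirschman's inequality~\cite{Hir52} and Jensen's inequality give
\[
\log\|f(s+it)\|^2\le\int\kappa(y-t)\log h(y)\,dy\le s\log\Big[\frac1s\int\kappa(y-t)h(y)\,dy\Big].
\]
Because $\kappa$ is unimodal, $\sum_{j\in\mathbb Z}\kappa(y+jp_0)\le\kappa(0)+s/p_0$ for all $y$. So the bracket is at most $\lambda(1+p_0\kappa(0)/s)$. Moreover,
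\[
\kappa(0)=\frac12\tan\frac{\pi s}2=\frac{2s}\pi\sum_{j=1,3,5,\dots}\frac1{j^2-s^2}\le\frac{\pi s}{4(1-s^2)} .
\]
The claim follows from $1+\pi^2/\ln2<16$.
\end{proof}

\section{Achievability of the regularized converse}\label{sec:log}
\begin{theorem}[Achievability up to a logarithm]\label{th:log}
For every finite-dimensional channel $\n_{A'B'\to AB}$ and every full-rank thermal state $\gamma^\beta_A$,
\begin{equation}
C\ge k-\log(1+k)-5\qquad\text{for all }0\le k\le\Kr .
\end{equation}
In particular, this holds for $k=\Kr$ and for $k=K$.
\end{theorem}

The proof, in Appendix~\ref{app:log}, builds a parallel test that does not depend on the side channel. It starts from the following single-use object.

\begin{definition}[Witness]
A witness $w$ consists of a reference system $R$, a positive definite state $\rho_{RA'B'}$, a positive definite operator $\sigma_{RA'B'}$ of arbitrary trace, and a Hermitian operator $H_{RAB}$ with integer spectrum. With $\omega=\n(\rho)$, its value and its load on a side channel $\Q$ are
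\begin{equation}
v_w=\tr[\omega H]-S(\omega)-D(\rho\|\sigma),\qquad
\lambda_w(\Q)=\tr\big[2^H\Pin_H(\omega)\,\F_\Q(\sigma)\big].
\end{equation}
\end{definition}

\begin{lemma}\label{lem:witness}
For every $\delta>0$ there is a witness with $v_w>\Kr-1-\delta$ and $\lambda_w(\Q)\le1+2\delta$ for all $\Q\in\Ch(B',B)$.
\end{lemma}
\begin{proof}
Call a witness good if $v_w>\Kr-1-\delta$. First fix $\Q$, and let $\widehat\Q=(\Q+\delta\rp)/(1+\delta)$. Lemma~\ref{lem:amort} applies with $\m=\F_{\widehat\Q}$ and $r=\Kr-\delta$, and supplies $\rho$ and $\sigma$. Put $\tau=\F_{\widehat\Q}(\sigma)$ and $H=\lfloor-\log\tau\rfloor$. This witness is good, because $H\ge-\log\tau-\one$. Since $H$ commutes with $\tau$ and $2^H\tau\le\one$, we have $\lambda_w(\widehat\Q)\le1$. Hence $\lambda_w(\Q)\le1+\delta$.

Next, take two witnesses and $p\in(0,1)$. On the reference $R_1\oplus R_2$, set
\[
\rho=p\rho_1\oplus(1-p)\rho_2,\qquad\sigma=\sigma_1\oplus\sigma_2,\qquad H=H_1\oplus H_2 .
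\]
The binary entropy of $p$ cancels between $S(\omega)$ and $D(\rho\|\sigma)$. So the new value and the new load are the $p$-weighted averages of the old ones.

The loads of good witnesses thus form a convex set of linear functionals on the compact convex set $\Ch(B',B)$. The minimax theorem~\cite{Sio58} gives, with infima over good witnesses,
\[
\inf_w\max_\Q\lambda_w(\Q)=\max_\Q\inf_w\lambda_w(\Q)\le1+\delta .\qedhere
\]
\end{proof}

A small load controls only an average over the rotations generated by $H$. The next lemma turns it into a bound for each rotation, which then tensorizes. For $s\in(0,1)$ and $t,u\in\mathbb R$, define
\begin{equation}\label{eq:rot}
\Lambda_t=2^{(s-it)H/2}\,\omega^s\,2^{(s+it)H/2},\qquad
\xi_u=\sigma^{(s+iu)/2}\,\rho^{1-s}\,\sigma^{(s-iu)/2}.
\end{equation}

\begin{lemma}\label{lem:tensor}
Suppose $\lambda_w(\Q)\le\lambda$ for all $\Q\in\Ch(B',B)$. Then for all $s,t,u$ as above, all $n$, and all $\Q_n\in\Ch(B'^n,B^n)$,
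\begin{equation}
\tr\big[\Lambda_t^{\otimes n}\,\F_{\Q_n}(\xi_u^{\otimes n})\big]\le\Big(\frac{16\lambda}{1-s^2}\Big)^{ns}.
\end{equation}
\end{lemma}
\begin{proof}
Let $n=1$, and let $W_j$ be Kraus operators of $\id_R\otimes\F_\Q$. Consider the tuple
\[
f(z)=\big(\omega^{z/2}\,2^{zH/2}\,W_j\,\sigma^{(z+iu-it)/2}\,\rho^{(1-z)/2}\big)_j
\]
with the Hilbert--Schmidt norm. Then $\|f(s+it)\|^2=\tr[\Lambda_t\F_\Q(\xi_u)]$, and trace preservation gives $\|f(iy)\|\le1$. On the right edge,
\[
\|f(1+iy)\|^2=\tr\big[2^{(1-iy)H/2}\,\omega\,2^{(1+iy)H/2}\,\F_\Q(\sigma)\big].
\]
Since $H$ has integer spectrum, this has period $p_0$ and mean $\lambda_w(\Q)$. Lemma~\ref{lem:strip} proves the case $n=1$.

The functional $\Q\mapsto\tr[\Lambda_t\F_\Q(\xi_u)]$ is nonnegative on completely positive maps. It therefore equals $\tr[\Omega\,\Gamma^\Q]$ for some $\Omega\ge0$. By linearity, the $n$-use functional is $\tr[\Omega^{\otimes n}\Gamma^{\Q_n}]$. Semidefinite duality~\cite{KRS09} gives
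\[
\max_\Q\tr[\Omega\,\Gamma^\Q]=\min\{\tr Y:\Omega\le Y\otimes\one_B\}.
\]
For an optimal $Y$ we have $\Omega^{\otimes n}\le Y^{\otimes n}\otimes\one_{B^n}$, and so $\tr[\Omega^{\otimes n}\Gamma^{\Q_n}]\le(\tr Y)^n$.
\end{proof}

Theorem~\ref{th:log} also covers side channels that are correlated within blocks of length $n$ and i.i.d.\ across blocks. Apply it to $\n^{\otimes n}$, and use $C(\n^{\otimes n})=nC(\n)$ and $\Kr(\n^{\otimes n})\le n\Kr(\n)$. This gives
\begin{equation}
0\le\tfrac1n\Kr(\n^{\otimes n})-C(\n)\le\frac{\log(1+n\Kr(\n))+5}{n}.
\end{equation}

\section{Channels that saturate the logarithmic gap}\label{sec:locc}
We seek several phase operations on $B'$, each controlled by a classical input on $A'$, with two properties. First, a side channel should be able to imitate the $l$th operation with probability $2^{-l}$ and no better. Second, all the optimal imitations should use the same vectors on the side of $A'$, so that they can be run in superposition. A small gadget provides two such operations, and its tensor powers provide many.

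\textit{The gadget}: Let $\mathsf X=\{\pm1\}^{\mathbb Z_4}$ and $\mathsf Y=\mathbb Z_4\times\{\pm1\}$. For $x\in\mathsf X$ and $y=(i,\epsilon)\in\mathsf Y$, define vectors in $\mathbb R^{\mathbb Z_4}$ by
\begin{equation}
a_x=x/2,\qquad b^0_y=e_i+\epsilon e_{i+1},\qquad b^1_y=2e_{i+2}.
\end{equation}
For $c\in\{0,1\}$, put $g_c(x,y)=\langle a_x,b_y^c\rangle\in\{0,\pm1\}$. Note that $\|a_x\|=1$ and $\|b^c_y\|^2=2^{1+c}$. Let $\mu$ be the distribution in which $x$ and $i$ are independent and uniform, and $\epsilon=x_ix_{i+1}$. On its support, $g_0=x_i$ and $g_1=x_{i+2}$.

\begin{lemma}\label{lem:gadget}
The operator $J_c:L^2(\mu_{\mathsf Y})\to L^2(\mu_{\mathsf X})$ given by $(J_cf)(x)=\sum_y\mu(y|x)g_c(x,y)f(y)$ satisfies $\|J_c\|^2\le2^{-1-c}$.
\end{lemma}
\begin{proof}
Both marginals of $\mu$ are uniform. Write $f(i,\epsilon)=p_i+\epsilon q_i$, so that $\|f\|^2=\frac14\sum_i(|p_i|^2+|q_i|^2)$. Then
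\[
J_0f=\tfrac14\sum_i(p_i+q_{i-1})x_i,\qquad
J_1f=\tfrac14\sum_i(p_ix_{i+2}+q_ix_ix_{i+1}x_{i+2}).
\]
Distinct monomials are orthonormal. Hence $\|J_0f\|^2\le\frac12\|f\|^2$ and $\|J_1f\|^2=\frac14\|f\|^2$.
\end{proof}

\textit{Tensor powers}: Fix $m\ge1$. From now on $x\in\mathsf X^m$ and $y\in\mathsf Y^m$, while $\mu$ and $a_x$ denote the $m$-fold products. For each level $l\in\{m+1,\dots,2m\}$, use $c=1$ in the first $l-m$ coordinates and $c=0$ in the others. Call the resulting product vector $b_{l,y}$, and put $G_l(x,y)=\langle a_x,b_{l,y}\rangle$. Then $\|b_{l,y}\|^2=2^l$ and $|G_l|\le1$, with $|G_l|=1$ on the support of $\mu$. Operator norms multiply under tensor products, so for every $f:\mathsf Y^m\to\mathbb C$,
\begin{equation}\label{eq:level}
\E_x\Big|\sum_y\mu(y|x)G_l(x,y)f(y)\Big|^2\le2^{-l}\,\E_y|f(y)|^2 .
\end{equation}

\textit{The channel}: Let $A'$ and $B'$ have orthonormal bases $\{\ket x\}$ and $\{\ket y\}$. Let $B$ have the orthonormal basis $\{\ket{l,y}\}\cup\{\ket\perp\}$, and let $A$ be one-dimensional. Define the contractions
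\begin{equation}
V_x=\frac1{\sqrt m}\sum_{l,y}G_l(x,y)\ket{l,y}\bra y .
\end{equation}
Writing $X_x=\bra x_{A'}X\ket x_{A'}$, set
\begin{equation}\label{eq:Lm}
\mathcal L_m(X)=\sum_x\Big(V_xX_xV_x^\dagger+\tr\big[(\one-V_x^\dagger V_x)X_x\big]\op\perp\Big).
\end{equation}
This is a one-way LOCC channel: $A'$ is measured, and the outcome controls a channel on $B'$. All its dimensions are at most $16^m$. Appending any output $A$ in its thermal state changes none of $K$, $\Kr$ and $C$, so the example also works with $A\simeq A'$.

\begin{theorem}[Optimality of the logarithm]\label{th:locc}
Let $m\ge1$ and $\bar l=(3m+1)/2$. The channel $\mathcal L_m$ satisfies
\begin{gather}
\bar l+\log m-4\le K\le\Kr\le\bar l+\log(m+1)+1,\label{eq:locc1}\\
K(\mathcal L_m^{\otimes n})\le n(\bar l+1)+\log(2mn+1)\quad\text{for all }n\ge1 .\label{eq:locc2}
\end{gather}
Consequently, $\Kr-C\ge K-C\ge\log m-5\ge\log(1+\Kr)-8$.
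\end{theorem}

The proof is in Appendix~\ref{app:locc}. Taking $n=2$ shows that the conditional channel entropy can be superadditive by an unbounded amount:
\begin{equation}
S[A^2|B^2]_{\mathcal L_m^{\otimes2}}\ge2S[A|B]_{\mathcal L_m}+\log m-13 .
\end{equation}

\begin{corollary}\label{cor:loglog}
Let $d\ge16$, and consider all channels with trivial Hamiltonian on $A$ and all four dimensions at most $d$. The supremum of $S^{\rm aep}[A|B]-S[A|B]$ and the supremum of $S^{\rm aep}[A|B]-S^{\rm reg}[A|B]$ both lie between $\log\log d-8$ and $\log\log d+8$.
\end{corollary}
\begin{proof}
The two differences are $K-C$ and $\Kr-C$. For the upper bound, use Theorem~\ref{th:log} and $\Kr\le4\log d$. For the lower bound, use Theorem~\ref{th:locc} with $m=\lfloor\frac14\log d\rfloor\ge\frac18\log d$.
\end{proof}

\section{Signaling and capacity in excess of the conditional entropy}\label{sec:sqrt}
The capacity can also exceed $K/2$, because inputs entangled across uses amplify weak signaling. The amplification is limited by a geometric mean.

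\begin{theorem}[Square-root converse]\label{th:sqrt}
For every finite-dimensional channel $\n_{A'B'\to AB}$ and every full-rank thermal state $\gamma_A^\beta$,
\begin{equation}
C\le\Kr\le45\sqrt{(K+3)(K_\infty+2)} .
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:sqrt}.

\subsection{Example: The partial swap}
Let all four systems have dimension $d$ and trivial Hamiltonians. Let $\mathbb S$ be the swap operator, and let $\U_\theta$ be the unitary channel of $U_\theta=\cos\theta\,\one+i\sin\theta\,\mathbb S$. Let $\n_\theta=\rp_{A\to A}\circ\U_\theta$ be the same gate followed by thermalization of $A$.

\begin{theorem}[Optimality of the square root]\label{th:swap}
For $d\ge2$ and $\theta\in[0,\pi/2]$,
\begin{align}
K(\n_\theta)&\le2\sin^2\theta\,\log d+4,& C(\n_\theta)&\ge2\sin\theta\,\log d-1,\\
K(\U_\theta)&\le2(1+\sin^2\theta)\log d+4,& C(\U_\theta)&\ge2(1+\sin\theta)\log d-1 .
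\end{align}
\end{theorem}
The proof is in Appendix~\ref{app:swap}. Since $K_\infty(\n_\theta)\le2\log d$ by Eq.~\eqref{eq:pinch}, the first line gives the last entry of Table~\ref{tab:main}. At $\theta=\pi/6$, the second line gives
\begin{equation}
S[A|B]_{\U_{\pi/6}}\ge-\tfrac32\log d-4,\qquad S^{\rm aep}[A|B]_{\U_{\pi/6}}\le-2\log d+1 .
\end{equation}
So for large $d$ the AEP fails for a unitary gate by an amount proportional to the number of qubits.

\begin{corollary}\label{cor:sqrt}
Let $8\le k\le\log d$. Consider all channels with trivial Hamiltonian on $A$, all four dimensions at most $d$, and $S[A|B]\ge\log|A|-k$. The supremum of $C$ over them lies between $\sqrt{k\log d}-1$ and $110\sqrt{k\log d}$.
\end{corollary}
\begin{proof}
For the upper bound, use Theorem~\ref{th:sqrt} and $K_\infty\le4\log d$. For the lower bound, take $\n_\theta$ with $2\sin^2\theta\log d=k-4\ge k/2$.
\end{proof}

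\section{Discussions}\label{sec:disc}
The regularized converse of Ref.~\cite{BD26} is accurate for every channel up to a logarithmic term, and that term is needed even for one-way LOCC channels. By the chain rule of Ref.~\cite{FFRS20}, $\Kr$ also bounds adaptive tests with vanishing error against the worst known i.i.d.\ side channel. Theorem~\ref{th:log} therefore shows that adaptivity and that knowledge together add at most $\log(1+\Kr)+5$ to the exponent. The single-use entropy $S[A|B]$ is much less reliable: a deficit of a few bits is compatible with a capacity of order $\sqrt{\log d}$.

Three questions remain. Theorem~\ref{th:log} gives no information when $\Kr\le8$, and we have not determined the best relation between $C$ and $\Kr$ near zero. We do not know whether a unitary gate can have an unbounded gap $\Kr-C$. Finally, we have not optimized the constants, and the best constant in Corollary~\ref{cor:sqrt} is unknown to us.

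\appendix
\section{Proofs}
\subsection{Proof of Theorem~\ref{th:log}}\label{app:log}
Fix $s\in(0,1)$ and $\delta>0$, and take the witness from Lemma~\ref{lem:witness}. Let $H_n$ be the sum of $n$ copies of $H$. Define
\begin{align*}
\Pi_1&=\{\rho^{\otimes n}\le2^{-n(S(\rho)-\delta)}\},&
\Pi_2&=\{\sigma^{\otimes n}\ge2^{n(\tr\rho\log\sigma-\delta)}\},\\
\Pi_3&=\{\omega^{\otimes n}\ge2^{-n(S(\omega)+\delta)}\},&
\Pi_4&=\{H_n\ge n(\tr\omega H-\delta)\}.
\end{align*}
The input of our test is the normalization of $\widetilde\rho=\Pi_2\Pi_1\rho^{\otimes n}\Pi_1\Pi_2$. Its accepting effect is $\Lambda=\Pi_4\Pi_3\Pi_4$.

\textit{Acceptance of $\n^{\otimes n}$.} By the law of large numbers, $\Pi_1$ and $\Pi_2$ have probability tending to one in $\rho^{\otimes n}$. The same holds for $\Pi_3$ and $\Pi_4$ in $\omega^{\otimes n}$. The gentle measurement lemma gives $\|\widetilde\rho-\rho^{\otimes n}\|_1\to0$ and $\tr\Lambda\omega^{\otimes n}\to1$. So the test accepts $\n^{\otimes n}$ with probability tending to one.

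\textit{Rejection of free channels.} Let $\E_t$ and $\E_u$ denote long-time averages over the real line. Averaging the rotations in Eq.~\eqref{eq:rot} produces pinchings:
\[
\E_u\,\xi_u^{\otimes n}=(\sigma^s)^{\otimes n}\,\Pin_{\sigma^{\otimes n}}\big((\rho^{1-s})^{\otimes n}\big),\qquad
\E_t\,\Lambda_t^{\otimes n}=2^{sH_n}\,\Pin_{H_n}\big((\omega^s)^{\otimes n}\big).
\]
Both $\sigma^{\otimes n}$ and $H_n$ have at most $\nu_n={\rm poly}(n)$ distinct eigenvalues. The definitions of $\Pi_1$ and $\Pi_3$ give
\[
\Pi_1\rho^{\otimes n}\Pi_1\le2^{-ns(S(\rho)-\delta)}(\rho^{1-s})^{\otimes n},\qquad
\Pi_3\le2^{ns(S(\omega)+\delta)}(\omega^s)^{\otimes n}.
\]
Apply the pinching inequality to the right-hand sides, and conjugate by $\Pi_2$ and $\Pi_4$, respectively. A pinched operator commutes with every function of the operator that defines the pinching. We may therefore insert
\[
\Pi_2\le2^{-ns(\tr\rho\log\sigma-\delta)}(\sigma^s)^{\otimes n},\qquad
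\Pi_4\le2^{-ns(\tr\omega H-\delta)}2^{sH_n}.
\]
The result is
\begin{align*}
\widetilde\rho&\le\nu_n\,2^{ns(D(\rho\|\sigma)+2\delta)}\,\E_u\,\xi_u^{\otimes n},\\
\Lambda&\le\nu_n\,2^{ns(S(\omega)-\tr\omega H+2\delta)}\,\E_t\,\Lambda_t^{\otimes n}.
\end{align*}
By Lemma~\ref{lem:tensor}, every $\Q_n\in\Ch(B'^n,B^n)$ satisfies
\[
\tr[\Lambda\,\F_{\Q_n}(\widetilde\rho)]\le\nu_n^2\,2^{-ns(v_w-4\delta)}\Big(\frac{16(1+2\delta)}{1-s^2}\Big)^{ns}.
\]

\textit{The rate.} Let $n\to\infty$ and then $\delta\to0$. Since $v_w>\Kr-1-\delta$, we obtain
\[
C\ge s\big[k-5+\log(1-s^2)\big]\qquad\text{for all }k\le\Kr .
\]
The theorem is trivial for $k=0$. For $k>0$ choose $s=k/(1+k)$. Then $sk=k-s$, and $\log(1-s^2)=\log(1+s)-\log(1+k)\ge s-\log(1+k)$. Hence
\[
C\ge k-6s+s^2-s\log(1+k)\ge k-5-\log(1+k).\eqno\square
\]

\subsection{Proof of Theorem~\ref{th:locc}}\label{app:locc}
\textit{Lower bound on $K$.} Draw $x$ from $\mu$, place it in $A'$, and keep a classical copy in the reference. Prepare $B'$ and a further reference system in the state
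\[
\ket{\psi_x}=\sum_y\sqrt{\mu(y|x)}\,\ket y\ket y_{B'} .
\]
Given $x$, the output of $\mathcal L_m$ is the pure state
\[
\ket{\phi_x}=\frac1{\sqrt m}\sum_l\ket{\phi_{x,l}},\qquad
\ket{\phi_{x,l}}=\sum_y\sqrt{\mu(y|x)}\,G_l(x,y)\ket y\ket{l,y}.
\]
For fixed $x$, the vectors $\phi_{x,l}$ are orthonormal. Fix any side channel $\Q$, and put $\sigma_x=\Q(\psi_x)$. Then
\begin{equation}\label{eq:lb}
D[\mathcal L_m\|\F_\Q]\ge-\E_x\bra{\phi_x}\log\sigma_x\ket{\phi_x}.
\end{equation}
We may assume that each $\phi_x$ lies in the support of $\sigma_x$, since otherwise the divergence is infinite.

Let $M_j$ be Kraus operators of $\Q$, and set $f_{jl}(y)=\bra{l,y}M_j\ket y$. Then
\[
\bra{\phi_{x,l}}M_j\ket{\psi_x}=\sum_y\mu(y|x)G_l(x,y)f_{jl}(y),\qquad
\sum_{j,l}|f_{jl}(y)|^2\le1 .
\]
Equation~\eqref{eq:level} now yields
\begin{equation}\label{eq:budget}
\sum_l2^l\,\E_x\bra{\phi_{x,l}}\sigma_x\ket{\phi_{x,l}}\le\E_y\sum_{j,l}|f_{jl}(y)|^2\le1 .
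\end{equation}
Consider the vector-valued function
\[
f(z)=\bigoplus_x\sqrt{\mu(x)/m}\;\sigma_x^{z/2}\sum_l2^{zl/2}\ket{\phi_{x,l}} .
\]
Its norm is at most one on the imaginary axis. On the line $\operatorname{Re}z=1$, its squared norm has period $p_0$, because the levels are integers. By Eq.~\eqref{eq:budget}, the mean there is at most $1/m$. Lemma~\ref{lem:strip} gives
\[
\frac1s\log\|f(s)\|^2\le\log\frac{16}{m(1-s^2)} .
\]
Since $\|f(0)\|=1$, the left side tends to the derivative of $\log\|f(s)\|^2$ at zero as $s\to0^+$. The average level is $\bar l$, so this derivative is $\E_x\bra{\phi_x}\log\sigma_x\ket{\phi_x}+\bar l$. Together with Eq.~\eqref{eq:lb}, this proves $K\ge\bar l+\log m-4$.

\textit{Upper bounds.} Define $L$ on $B$ by $L\ket{l,y}=l\ket{l,y}$ and $L\ket\perp=0$. For each coordinate $j\in\mathbb Z_4^m$, let
\[
W_j=\frac1{\sqrt m}\sum_{l,y}2^{-l/2}\,b_{l,y}(j)\,\ket{l,y}\bra y .
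\]
Because $\|b_{l,y}\|^2=2^l$, these are the Kraus operators of a channel $\mathcal W\in\Ch(B',B)$. Moreover, $V_x=2^{L/2}\sum_ja_x(j)W_j$. Since $a_x$ is a unit vector, the Cauchy--Schwarz inequality gives
\[
V_x(\cdot)V_x^\dagger\le2^{L/2}\,\mathcal W(\cdot)\,2^{L/2}.
\]
For each $x$, the second term in Eq.~\eqref{eq:Lm} is dominated by $X\mapsto\tr(X_x)\op\perp$. With $\Q=\frac12\big(\mathcal W+\tr(\cdot)\op\perp\big)$, summing over $x$ gives
\begin{equation}\label{eq:dom}
\mathcal L_m\le2\cdot2^{L/2}\,\F_\Q(\cdot)\,2^{L/2}.
\end{equation}

Let $L_n$ be the sum of $n$ copies of $L$. It has at most $2mn+1$ distinct eigenvalues. Choose the side channel
\[
\Q_n=\Pin_{L_n}\circ\Q^{\otimes n}=\int_0^{2\pi}\frac{dt}{2\pi}\,\big(e^{itL}\Q(\cdot)e^{-itL}\big)^{\otimes n}.
\]
For any input $\psi$ with a reference, put $\omega=\mathcal L_m^{\otimes n}(\psi)$ and $\tau=\F_{\Q_n}(\psi)$. Then $\tau$ commutes with $L_n$, and Eqs.~\eqref{eq:pinch} and~\eqref{eq:dom} give $\omega\le(2mn+1)\,2^n\,2^{L_n}\tau$. By operator monotonicity of the logarithm,
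\[
D(\omega\|\tau)\le\log(2mn+1)+n+\tr\omega L_n .
\]
Since $V_x^\dagger LV_x\le\bar l\,\one$ for all $x$, we have $\tr\omega L_n\le n\bar l$. This proves Eq.~\eqref{eq:locc2}.

If instead we use the i.i.d.\ side channel $(\Pin_L\circ\Q)^{\otimes n}$, the same argument applies with $(m+1)^n$ in place of $2mn+1$. This proves the upper bound in Eq.~\eqref{eq:locc1}.

Finally, Eq.~\eqref{eq:locc2} gives $C\le\bar l+1$, so $K-C\ge\log m-5$. Equation~\eqref{eq:locc1} gives $1+\Kr\le5m$, so $\log m\ge\log(1+\Kr)-3$.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:sqrt}}\label{app:sqrt}
Let $\Q$ be the uniform mixture of $\rp$ and of near-optimal side channels for $K$ and for $K_\infty$. Put $\m=\F_\Q$. Then $\Gamma^\m>0$, and since $\log3<2$ we can arrange
\[
k_1:=D[\n\|\m]\le K+2,\qquad k_\infty:=D_\infty[\n\|\m]\le K_\infty+2 .
\]
We show that all positive definite $\rho,\sigma\in\St(RA'B')$ satisfy
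\begin{equation}\label{eq:goal}
\Delta:=D(\n(\rho)\|\m(\sigma))-D(\rho\|\sigma)\le20\sqrt{(k_1+1)k_\infty}+61 .
\end{equation}
The theorem then follows from Lemma~\ref{lem:amort}, Eq.~\eqref{eq:gjl} and $61\le25\sqrt6$.

\textit{Step 1: log-likelihood operators.} Write $I=RA'B'$ and $O=RAB$. Let $V:I\to OE$ and $W:I\to OE'$ be Stinespring isometries of $\id_R\otimes\n$ and $\id_R\otimes\m$. Let $\psi_{IF}$ purify $\rho$, with $F\simeq I$, so that $\psi_F>0$. Put $\ket\phi=V\ket\psi$ and $\tau=\m(\sigma)>0$.

For $\delta\in(0,1)$, let $\zeta_{EF}=(1-\delta)\phi_{EF}+\delta\,\pi_E\otimes\psi_F$. This operator is positive definite, and $\tr_E\zeta=\psi_F$. Define
\[
X=\log\psi_F-\log\sigma_I,\qquad Y=\log\zeta_{EF}-\log\tau_O .
\]
Then $\bra\psi X\ket\psi=D(\rho\|\sigma)$ and $\bra\phi Y\ket\phi\ge D(\n(\rho)\|\tau)+\log(1-\delta)$. It suffices to bound $\bra\phi Y\ket\phi-\bra\psi X\ket\psi$ independently of $\delta$.

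Let $W_j=\bra j_{E'}W$. For any operator $Z:E'\to E$,
\[
2^{Y/2}ZW2^{-X/2}=\sum_{e,j}Z_{ej}\,M_j\otimes N_e,\qquad
M_j=\tau^{-1/2}W_j\sigma^{1/2},\quad N_e=\zeta^{1/2}\big(\ket e\otimes\psi_F^{-1/2}\big).
\]
Here $\sum_jM_jM_j^\dagger=\one$ and $\sum_eN_e^\dagger N_e=\one$. The displayed operator is the product of the row $(M_j\otimes\one)_j$, the matrix $Z^{\mathsf T}\otimes\one$, and the column $(\one\otimes N_e)_e$. So its norm is at most $\|Z\|$. Write $P$ and $\Pi$ for the spectral projectors of $X$ and $Y$. It follows that
\begin{equation}\label{eq:jump}
\|\Pi_{>r+s}\,ZW\,P_{\le r}\|\le2^{-s/2}\|Z\|\qquad(r\in\mathbb R,\ s>0).
\end{equation}

\textit{Step 2: large increases have small amplitude.} Define $g(s)=\sup_r\|\Pi_{>r+s}VP_{\le r}\|$. Since $\n\le2^{k_\infty}\m$, we can write $V=ZW$ with $\|Z\|^2\le2^{k_\infty}$. Thus
\begin{equation}\label{eq:g1}
g(s)\le2^{(k_\infty-s)/2}.
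\end{equation}

For a second bound, take unit vectors $\xi$ in the range of $P_{\le r}$ and $\eta$ in the range of $\Pi_{>r+s}$. By Eq.~\eqref{eq:jump} and Uhlmann's theorem, the root fidelity of $\eta_{OF}$ and $\m(\xi)$ is at most $2^{-s/2}$. Choose a measurement on $OF$ that attains this fidelity~\cite{Wat18}. Let $u,p,q$ be its outcome distributions on $\eta_{OF}$, $\n(\xi)$ and $\m(\xi)$. Then
\[
\sum\sqrt{uq}\le2^{-s/2},\qquad|\bra\eta V\ket\xi|\le\sum\sqrt{up},\qquad D(p\|q)\le k_1 .
\]
Let $G$ be the set of outcomes with $p>2^{s/2}q$. The log-sum inequality on its complement gives $D(p\|q)\ge\frac s2p(G)-1$. Splitting the sum over $G$ and its complement gives $\sum\sqrt{up}\le\sqrt{p(G)}+2^{s/4}\sum\sqrt{uq}$. Hence
\begin{equation}\label{eq:g2}
g(s)\le\sqrt{2(k_1+1)/s}+2^{-s/4}.
\end{equation}
Use Eq.~\eqref{eq:g2} for $s\le k_\infty$ and Eq.~\eqref{eq:g1} for $s>k_\infty$. This yields
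\begin{equation}\label{eq:gint}
\int_0^\infty g(s)\,ds\le2\sqrt{2(k_1+1)k_\infty}+\frac6{\ln2}.
\end{equation}

\textit{Step 3: summing over scales.} We have
\[
\bra\phi Y\ket\phi-\bra\psi X\ket\psi=\int_{\mathbb R}\big(\|\Pi_{>r}V\psi\|^2-\|P_{>r}\psi\|^2\big)\,dr .
\]
Put $a=\Pi_{>r}V\psi$ and $b=\Pi_{>r}VP_{>r}\psi$. The integrand is at most
\[
\|a\|^2-\|b\|^2\le2\operatorname{Re}\langle a,a-b\rangle=2\operatorname{Re}\bra\phi\Pi_{>r}VP_{\le r}\ket\psi .
\]
The integral is therefore at most $2\|T\|$, where $T=\sum_{x,y}(y-x)_+\Pi_yVP_x$ and $x,y$ range over the eigenvalues of $X,Y$.

For $s>0$, let
\[
T_s=\int_{\mathbb R}\Pi_{(r+s,r+2s]}\,V\,P_{(r-s,r]}\,dr=\sum_{x,y}\big(s-|y-x-2s|\big)_+\Pi_yVP_x .
\]
For unit vectors $\eta,\xi$, the Cauchy--Schwarz inequality in $r$ gives
\[
|\bra\eta T_s\ket\xi|\le g(s)\int\|\Pi_{(r+s,r+2s]}\eta\|\,\|P_{(r-s,r]}\xi\|\,dr\le s\,g(s).
\]
Direct integration shows that $\int_0^\infty(s-|c-2s|)_+\,ds/s=c_+\ln\frac43$ for real $c$. Hence $\ln\frac43\cdot T=\int_0^\infty T_s\,ds/s$, and letting $\delta\to0$ gives
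\[
\Delta\le\frac2{\ln(4/3)}\int_0^\infty g(s)\,ds .
\]
Since $2/\ln(4/3)<7$, Eq.~\eqref{eq:gint} implies Eq.~\eqref{eq:goal}.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:swap}}\label{app:swap}
We identify $A'B'$ with $AB$.

\textit{Upper bounds on $K$.} Take $\Q=\frac12(\id+\rp)$ and any pure input $\psi_{RAB}$. Put $\ket{\widehat\psi}=\mathbb S\ket\psi$, $\ket\omega=U_\theta\ket\psi$ and $X=\frac12(\psi+d^{-2}\widehat\psi)$. Two applications of Eq.~\eqref{eq:pinch} give
\[
\F_\Q(\psi)\ge\pi_A\otimes\tr_AX\ge d^{-2}X .
\]
By operator monotonicity and data processing,
\[
D(\n_\theta(\psi)\|\F_\Q(\psi))\le D(\omega\|X),\qquad
D(\U_\theta(\psi)\|\F_\Q(\psi))\le2\log d+D(\omega\|X).
\]
The component of $\ket\omega$ orthogonal to $\ket\psi$ is
$\ket\chi=i\sin\theta\,(\ket{\widehat\psi}-\langle\psi|\widehat\psi\rangle\ket\psi)$. Its squared norm $p$ is at most $\sin^2\theta$. Also $\op\chi\le2(\psi+\widehat\psi)\le4d^2X$, so $\psi+d^{-2}\op\chi\le6X$. The operator on the left has eigenvalues $1$ and $p/d^2$, on which $\omega$ has weights $1-p$ and $p$. Therefore
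\[
D(\omega\|X)\le\log6+p\log(d^2/p)\le2\sin^2\theta\,\log d+4 .
\]

\textit{Lower bounds on $C$.} Let $\Phi_\alpha$ be the pure Choi state of $\U_\alpha$ on $R_AAR_BB$, and let $E(\alpha)=S(R_BB)_{\Phi_\alpha}$. In terms of Weyl unitaries, $\mathbb S=\frac1d\sum_jW_j\otimes W_j^\dagger$. So the Schmidt distribution of $\Phi_\alpha$ across $R_AA:R_BB$ is a mixture of a point mass, with weight $\cos^2\alpha$, and the uniform distribution on $d^2$ points. Thus
\[
2\sin^2\alpha\,\log d\le E(\alpha)\le2\sin^2\alpha\,\log d+1 .
\]
Take $\alpha=\pi/4-\theta/2$ and $\alpha'=\alpha+\theta$. Then $\U_\theta(\Phi_\alpha)=\Phi_{\alpha'}$, and
\begin{equation}\label{eq:gain}
E(\alpha')-E(\alpha)\ge2\sin\theta\,\log d-1 .
\end{equation}
Both Choi states have marginal $\pi$ on $A$. Hence $d\tr_A\Phi_\alpha$ and $d\tr_A\Phi_{\alpha'}$ are projectors.

For $\delta>0$, define projectors on $R_B^nB^n$ by
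\[
\Pi=\{(\Phi_\alpha)_{R_BB}^{\otimes n}\ge2^{-n(E(\alpha)+\delta)}\},\qquad
\Pi'=\{(\Phi_{\alpha'})_{R_BB}^{\otimes n}\le2^{-n(E(\alpha')-\delta)}\}.
\]
Use as input the normalization of $\widetilde\psi=\Pi\Phi_\alpha^{\otimes n}\Pi$, whose trace distance from $\Phi_\alpha^{\otimes n}$ tends to zero. Since $\tr_{A^n}\widetilde\psi\le d^{-n}\one_{R_A^n}\otimes\Pi$, every side channel obeys
\[
\F_{\Q_n}(\widetilde\psi)\le d^{-2n}\,\one_{R_A^nA^n}\otimes\Q_n(\Pi),\qquad
\tr\Q_n(\Pi)\le2^{n(E(\alpha)+\delta)} .
\]
For $\U_\theta$, use the effect $\Lambda=\Pi'\Phi_{\alpha'}^{\otimes n}\Pi'$. For $\n_\theta$, use the effect
\[
\Lambda'=\one_{A^n}\otimes\Pi'(d\tr_A\Phi_{\alpha'})^{\otimes n}\Pi' .
\]
Each accepts its target with probability tending to one, by the gentle measurement lemma.

We have $\tr_{R_A^nA^n}\Lambda\le2^{-n(E(\alpha')-\delta)}\one$ and $\tr_{R_A^nA^n}\Lambda'=d^{2n}\tr_{R_A^nA^n}\Lambda$. Therefore, for all $\Q_n$,
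\begin{align*}
\tr[\Lambda'\,\F_{\Q_n}(\widetilde\psi)]&\le2^{-n(E(\alpha')-E(\alpha)-2\delta)},\\
\tr[\Lambda\,\F_{\Q_n}(\widetilde\psi)]&\le d^{-2n}\,2^{-n(E(\alpha')-E(\alpha)-2\delta)} .
\end{align*}
Let $n\to\infty$ and then $\delta\to0$. Equation~\eqref{eq:gain} gives both lower bounds.\hfill$\square$

\end{document}
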